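\documentclass{amsart}
\usepackage{amssymb,mathtools}

\newcommand{\re}{\mathbb{R}}
\newcommand{\cpx}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\dt}{\delta}
\newcommand{\af}{\alpha}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\nil}{\mathfrak{n}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Csm}{\mathcal{C}_{\mathrm{sm}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Nonsmoothable Optimizers in Fitting Finite Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper examines the quadratic optimization by which Nie and Zhong fit $k$ points in $\re^n$ to samples. We ask whether its optimizer must be smoothable, i.e., a limit of sets of $k$ points. For $n\ne3$, we show that this holds for all data exactly when $n\le2$ or $k\le7$. We then show that the failure is typical in high dimension. For $r$ Gaussian samples at distance about $\eps$ from each vertex of a standard simplex, there is a phase transition when $r$ has order $\eps^6$. Far below it, almost all $k$ zeros merge into one point, and the optimizer fits a fraction $4/27$ of the sampling noise. The same objective, restricted to smoothable solutions, recovers the simplex once $r\gg\eps^3\log n$.
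\end{abstract}

\maketitle

\section{Introduction}

This paper examines what comes out when a finite set is fitted to samples through its defining equations. Our questions are: must the best fitting equations describe distinct points, at least in the limit? If not, what do they describe, and how many samples does this cost?

Let $T=(v_1,\ldots,v_N)$ be noisy samples of $k$ points in $\re^n$. Nie and Zhong \cite{NZ} represent the points by a tuple $\varphi[G]$ of generating polynomials \cite{Nie}, with coefficient matrix $G$ and multiplication matrices $M_1(G),\ldots,M_n(G)$. They select the loss function $\|\varphi[G]\|^2$ by solving
\begin{equation}\label{opt}
\left\{\begin{array}{rl}
\min & \vartheta(G)\coloneqq\frac1N\sum_{j=1}^N\|\varphi[G](v_j)\|^2\\[2pt]
\mathit{s.t.} & M_1(G),\ldots,M_n(G)\ \text{commute}.
\end{array}\right.
\end{equation}
The constraint guarantees $k$ complex zeros, counted with multiplicity. For $n=1$ the optimizer is an orthogonal polynomial, so its zeros are real and simple. For fixed $n,k$ and small noise, the same conclusion is proved under a nondegeneracy assumption in \cite[Theorem~5.2]{NZ}. It is suggested in \cite[Section~5.3]{NZ} that the zeros are distinct in general.

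Equations for empirical points are also computed in \cite{AFT,HKPP}. The feasible set of \eqref{opt} is a border basis scheme, which is an open part of the Hilbert scheme of points; see \cite{KPR}. This scheme can have components whose general members are not limits of distinct points \cite{CEVV,IE}. The variety of commutative algebra structures on a $k$-dimensional space has dimension about $\frac2{27}k^3$ \cite{Poonen}. Extra components of a similar kind for orthogonally decomposable tensors are found in \cite{BDS}. A merging of Gaussian mixture means, caused there by a misspecified variance, is studied in \cite{SBB}.

To our knowledge, it has not been asked whether an optimizer can lie on the extra components. Their existence does not settle this, because the data enter \eqref{opt} only through moments. Indeed, the multiplication matrices of the unconstrained minimizer are self-adjoint for the empirical inner product. So whenever that minimizer is feasible, it has $k$ distinct real zeros.

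\subsection*{Contributions}
A feasible $G$ is called \emph{smoothable} if it is a limit of the matrices of sets of $k$ distinct complex points. Optimizers are always global ones. We prove the following.
\begin{itemize}
\item For $k=n+1$, every feasible matrix whose zeros are real is a limit of optimizers, whatever its singularities (Theorem~\ref{thm:univ}).

\item For all $n\ge4$ and $k\ge8$, there is an open set of data on which every optimizer is nonsmoothable. So distinct zeros are not a generic outcome. This decides the first question for all $n\neq3$ (Theorem~\ref{thm:class}).

\item Take $r\gg\log^2n$ Gaussian samples with noise radius $\eps$ around each vertex of the standard simplex, where $1\ll\eps\ll n^{1/6}$. If $r\ge2\eps^6$, then \eqref{opt} recovers the simplex up to scale. If $r\le\eps^6/14$, its optimizers are nonsmoothable. If $r\ll\eps^6$, they have a zero of multiplicity $(1-o(1))k$ and they fit a fraction $4/27$ of the noise. In contrast, $r\gg\eps^3\log n$ suffices when $\vartheta$ is minimized over smoothable matrices (Theorem~\ref{thm:main}).
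\end{itemize}
Thus, up to logarithms, replacing sets of points by commuting matrices at least squares the number of samples needed per point.

Section~\ref{sec:pre} collects background. Section~\ref{sec:occur} shows which optimizers can occur. Section~\ref{sec:lin} covers the feasible set by linear spaces. Section~\ref{sec:gauss} uses this cover to treat Gaussian samples.

\section{Preliminaries}\label{sec:pre}

\subsection*{Notation}
For vectors, matrices and tensors, $\|\cdot\|$ is the Euclidean norm of the array of entries. The operator norm is $\|\cdot\|_{op}$. We write $P_\Lambda$ for the orthogonal projection onto a subspace $\Lambda$, and $\Sym$ for the average of a tensor over all permutations of its indices. The letter $C$ stands for absolute constants, and $f\ll g$ means $f/g\to0$.

Let $\mathbb{B}_0$ consist of the exponents of the first $k$ monomials in the graded lexicographic list $1,x_1,\ldots,x_n,x_1^2,x_1x_2,\ldots$. Let $V$ be the span of these monomials, and put $\mathbb{B}_1=\bigcup_i(e_i+\mathbb{B}_0)\setminus\mathbb{B}_0$. For $G\in\re^{\mathbb{B}_0\times\mathbb{B}_1}$, the entries of $\varphi[G]$ are
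\[
\varphi_\af[G]=x^\af-\sum_{\beta\in\mathbb{B}_0}G(\beta,\af)x^\beta\qquad(\af\in\mathbb{B}_1).
\]
The matrix $M_i(G)$ represents multiplication by $x_i$ on $V$, followed by reduction modulo the span of the $\varphi_\af[G]$. Let $\mc{C}$ be the feasible set of \eqref{opt}, and let $\Csm$ be its smoothable part.

The map $G\mapsto\mathrm{Ideal}(\varphi[G])$ is a bijection from $\mc{C}$ to the set of ideals $I$ with $\re[x]=V\oplus I$ \cite{Mourrain,KPR}. We put $A_G=\re[x]/I$. Its complexification is a product of local algebras $A_\zeta$, one for each complex zero $\zeta$. The multiplicity of $\zeta$ is $k_\zeta=\dim A_\zeta$. Its \emph{embedding dimension} is $\dim\nil_\zeta/\nil_\zeta^2$, where $\nil_\zeta$ is the maximal ideal of $A_\zeta$. The zeros, with multiplicities, are the joint eigenvalues of the $M_i(G)$, and they depend continuously on $G$.

The set $\Csm$ is Zariski closed. Smoothability depends only on the algebra, and it holds if and only if it holds for every $A_\zeta$ \cite[Theorem~1.1]{BJ}. If $n\le2$ \cite{Fogarty} or $k\le7$ \cite[Theorem~1.1]{CEVV}, then $\Csm=\mc{C}$.

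For a $7$-dimensional space $W$ of quadratic forms in $y=(y_1,\ldots,y_4)$, let $B_W$ be the quotient of $\re[y]$ by $W$ and all cubic forms. It has dimension $8$. The condition that $B_W$ is nonsmoothable is Zariski open in $W$. Write $w[ij]$ for the coefficient of $y_iy_j$ in $w$, and let
\[
W_*=\{w:\ w[13]=w[24]=w[14]+w[23]=0\}.
\]
Then $B_{W_*}$ is nonsmoothable. By \cite[Theorem~1.3]{CEVV}, this amounts to the nonsingularity of
\[
\begin{bmatrix}0&S_1&-S_2\\-S_1&0&S_3\\S_2&-S_3&0\end{bmatrix},
\]
where $S_1,S_2,S_3$ are the symmetric matrices of the three equations. That is checked by direct substitution.

\section{Which optimizers occur}\label{sec:occur}

In this section, we construct data with prescribed optimizers. An open set $\mc{U}$ of matrices is called \emph{attained} if, for every large $N$, there is a nonempty open set of $T\in(\re^n)^N$ for which \eqref{opt} has optimizers and all of them lie in $\mc{U}$.

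Consider linear functionals $L$ on the span of the $x^{\af+\beta}$, with $\af\in\mathbb{B}_0\cup\mathbb{B}_1$ and $\beta\in\mathbb{B}_0$. We call $L$ \emph{admissible} if it is a limit of positive combinations of real point evaluations, and $L(p^2)>0$ for $0\ne p\in V$. Put
\[
\vartheta_L(G)=\sum_{\af\in\mathbb{B}_1} L\big(\varphi_\af[G]^2-x^{2\af}\big).
\]

\begin{lem}\label{lem:att}
If $L$ is admissible and all minimizers of $\vartheta_L$ on $\mc{C}$ lie in an open set $\mc{U}$, then $\mc{U}$ is attained.
\end{lem}
\begin{proof}
Scale so that $L(1)=1$. The function $\vartheta_L$ is a strictly convex quadratic, and $\mc{C}$ is closed. So, as $L'\to L$, the minimizers of $\vartheta_{L'}$ on $\mc{C}$ exist, stay bounded, and accumulate only at minimizers of $\vartheta_L$. Hence they lie in $\mc{U}$ for all $L'$ in an open neighborhood of $L$. By repeating points, we find in this neighborhood an average of $N$ evaluations, for every large $N$. Such an average depends continuously on $T$, and its $\vartheta_{L'}$ differs from $\vartheta$ by a constant.
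\end{proof}

\subsection{The simplicial case}

\begin{theorem}\label{thm:univ}
Let $k=n+1$, and let $G_0\in\mc{C}$ have only real zeros. Then every open neighborhood of $G_0$ is attained.
\end{theorem}
\begin{proof}
Here $V$ is the space of affine functions. A functional $L$ on polynomials of degree at most three is the same as a symmetric trilinear form $\Phi(p,q,q')=L(pqq')$ on $V$. A nonnegative polynomial of degree at most three is a sum of squares of affine functions. By conic duality, $L$ is therefore admissible as soon as $\Phi(1,\cdot,\cdot)$ is positive definite.

Identify $V$ with $A_{G_0}$ and denote the product of this algebra by $*$. The entries of $\varphi[G_0]$ are $x_ix_j-x_i*x_j$. The algebra is a product of local algebras with residue field $\re$. In each factor choose a basis $b_0,b_1,\ldots$, where $b_0$ is the unit and the other $b_i$ are adapted to a composition series of the maximal ideal. Then
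\[
b_i*b_j=\sum_{l\ge\max(i,j)}\gamma_{ij}^l\,b_l .
\]
For $h>1$, put $\omega_l=h^{3^{-l}}$. Define a symmetric form on this factor by
\[
\Phi(b_i,b_j,b_l)=\omega_l\gamma_{ij}^l\qquad(i,j\le l),
\]
and take the direct sum over the factors. The chosen basis of $V$ is orthogonal for $L(pq)$, with $L(b_l^2)=\omega_l\ge1$. So $L$ is admissible.

The number $L((b_ib_j-b_i*b_j)b_l)$ is zero unless the three elements lie in one factor and $l<\max(i,j)$. In that case it is $O(\omega_{l+1})$. Since $\omega_{l+1}^2/\omega_l\to0$ as $h\to\infty$, bilinearity gives
\begin{equation}\label{defect}
\sum_\af\sum_{b}\frac{L(\varphi_\af[G_0]\,b)^2}{L(b^2)}\to0,
\end{equation}
where $b$ runs over the basis.

View the columns of $G$ as elements $g_\af\in V$, and put $\|G\|_L^2=\sum_\af L(g_\af^2)$. Up to a constant, $\vartheta_L(G)=\|G-\hat G\|_L^2$, where $\hat G$ is the unconstrained minimizer. The sum in \eqref{defect} equals $\|G_0-\hat G\|_L^2$. Every minimizer $G^*$ on $\mc{C}$ satisfies
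\[
\|G^*-G_0\|_L\le2\|G_0-\hat G\|_L .
\]
As all $\omega_l\ge1$, we get $G^*\to G_0$. Now apply Lemma~\ref{lem:att}.
\end{proof}

\begin{example}
Let $n=7$ and $k=8$. Let $\varphi[G_0]$ consist of
\[
x_1x_3-x_5,\quad x_2x_4-x_6,\quad x_1x_4-x_7,\quad x_2x_3-x_7
\]
and the other $24$ quadratic monomials. Then $A_{G_0}\cong B_{W_*}$. So, on an open set of data, no optimizer can be approximated by eight distinct points.
\end{example}

\subsection{General cardinalities}

\begin{theorem}\label{thm:class}
If $n\ge4$ and $k\ge8$, then the complement of $\Csm$ is attained. Hence, for $n\ne3$, the optimizers of \eqref{opt} are smoothable for all data if and only if $n\le2$ or $k\le7$.
\end{theorem}
\begin{proof}
The second statement follows from the first and Section~\ref{sec:pre}.

\smallskip\noindent\emph{Step 1: a reduced problem.}
Below we choose a polynomial map $\psi:\re^4\to\re^n$ and points $u_1,\ldots,u_{k-8}\in\re^n$. For $p\in\re[x]$, let $j(p)\in\re^{k-3}$ list the constant and linear coefficients of $p\circ\psi$ and the values $p(u_i)$. Let $p^{(2)}$ be the quadratic part of $p\circ\psi$. The choice will ensure that
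\begin{equation}\label{star}
j(V)=\re^{k-3},\quad\text{and}\quad p\mapsto p^{(2)}\ \text{is injective on}\ V\cap\ker j .
\end{equation}
Let $Q$ be the image of the latter map, so $\dim Q=3$. Let $\mc{A}$ be the affine space of all $G$, feasible or not, with $j(\varphi_\af[G])=0$ for all $\af$.

Let $W$ be a complement of $Q$ among quadratic forms. By \eqref{star}, the homomorphism $\re[x]\to B_W\times\re^{k-8}$ given by $\psi$ and the $u_i$ is bijective on $V$. Its kernel defines a matrix $G(W)\in\mc{A}\cap\mc{C}$, which is smoothable if and only if $B_W$ is. It is the only element of $\mc{A}$ with all $\varphi_\af^{(2)}\in W$.

Let $\rho$ be a measure with positive continuous density on the closed unit ball of $\re^4$. Let $F_4,F_5$ denote integration of quartic and quintic forms against $\rho$. Perturbing the density by polynomials shows that the possible pairs $(F_4,F_5)$ fill an open set. So we may impose finitely many nonempty Zariski open conditions on them. For $h>0$, put
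\[
L_h(f)=\sum_if(u_i)+\int f(\psi(hy))\,d\rho(y),\qquad\Theta_h(G)=L_h(\|\varphi[G]\|^2).
\]
By \eqref{star}, $L_h$ is admissible.

It suffices to find $\rho$ and $h$ such that all minimizers of $\Theta_h$ on $\mc{A}\cap\mc{C}$ are nonsmoothable. To see this, let $G_\dt$ minimize $\Theta_h+\dt^{-3}\Theta_\dt$ on $\mc{C}$, and let $\dt\to0$. At each point of $\mc{A}$ we have $\Theta_\dt=O(\dt^4)$, so
\[
\Theta_h(G_\dt)+\dt^{-3}\Theta_\dt(G_\dt)\le\min_{\mc{A}\cap\mc{C}}\Theta_h+O(\dt).
\]
Thus $G_\dt$ is bounded and $\Theta_\dt(G_\dt)=O(\dt^3)$. By equivalence of norms on polynomials of bounded degree, $j(\varphi_\af[G_\dt])=O(\dt^{1/2})$. Every limit point of $G_\dt$ therefore minimizes $\Theta_h$ on $\mc{A}\cap\mc{C}$. Lemma~\ref{lem:att} then applies to $L_h+\dt^{-3}L_\dt$ for small $\dt$.

Put
\[
W_0=\{w:\ F_4(qw)=0\ \text{for all}\ q\in Q\}.
\]
On $\mc{A}$, the quadratic function $h^{-4}\Theta_h$ tends to $\sum_\af F_4((\varphi_\af^{(2)})^2)$ as $h\to0$. By \eqref{star}, the limit is strictly convex. Its minimizer on $\mc{A}$ is $G(W_0)$, which is feasible. Hence
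\begin{equation}\label{conv}
\text{the minimizers of $\Theta_h$ on $\mc{A}\cap\mc{C}$ tend to $G(W_0)$ as $h\to0$.}
\end{equation}
In the next steps, $[m]$ is the functional that extracts the coefficient of a monomial $m$.

\smallskip\noindent\emph{Step 2: the cases $n\ge5$ or $k\ge10$.}
Let $\psi(y)$ consist of the first $n$ entries of
\[
(y_1,\ y_2,\ y_3,\ y_4,\ y_2^2,\ y_1y_2,\ y_1^2,\ 0,\ 0,\ldots).
\]
Then $V\circ\psi$ contains $1,y_1,\ldots,y_4,y_1^2,y_1y_2,y_2^2$. Indeed, $V$ contains $x_5,x_6,x_7$ if $n\ge7$; it contains $x_5,x_6,x_1^2$ if $n=6$; it contains $x_5,x_1^2,x_1x_2$ if $n=5$; and it contains $x_1^2,x_1x_2,x_2^2$ if $n=4$ and $k\ge10$.

So the eight corresponding coefficients of $p\circ\psi$ are independent functionals on $V$. Choose the $u_i$ so that their evaluations complete a basis of $V^*$. Then \eqref{star} holds. Moreover, $Q$ restricts isomorphically onto $Q_0=\mathrm{span}(y_1^2,y_1y_2,y_2^2)$ on the plane $y_3=y_4=0$.

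For $F=[y_1^2y_2y_4]+[y_1y_2^2y_3]$, the space $\{w:F(Q_0w)=0\}$ is $W_*$. The substitution $y\mapsto(y_1,y_2,\dt y_3,\dt y_4)$ moves $Q$ to a space that tends to $Q_0$ as $\dt\to0$. Pull $F$ back by this substitution, for a small $\dt\ne0$. We get a functional $F_4$ for which $\dim W_0=7$ and $B_{W_0}$ is nonsmoothable. This condition on $F_4$ is Zariski open, so it holds for some $\rho$. By \eqref{conv}, every small $h$ works.

\smallskip\noindent\emph{Step 3: the cases $n=4$ and $k\in\{8,9\}$.}
Here we use the fifth moments as well. For $k=8$, let $\psi(y)=(y_1+1,y_2,y_3,y_4)$. For $k=9$, let $\psi(y)=(y_1+1,y_2,y_3,y_1+y_4)$ and $u_1=\psi(e_1)$. We use $y$ as coordinates on $\re^4$. Then \eqref{star} holds, and $Q$ is spanned by the $y_1y_a$ with $a\in\mc{I}$. Here $\mc{I}=\{1,2,3\}$ for $k=8$, and $\mc{I}=\{2,3,4\}$ for $k=9$.

First, we require that $W_0$ generate all cubic forms. Together with $\dim W_0=7$, this is a Zariski open condition on $F_4$. To see that it is nonempty, let $b\notin\mc{I}$ be the remaining index, and take
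\[
F_4=\Big[y_1\prod_{a\in\mc{I}}y_a\Big]+\sum_{a\in\mc{I}}[y_1y_a^2y_b].
\]
Then $W_0$ is spanned by the $y_i^2$ and by $y_1y_2-y_3y_4$, $y_1y_3-y_2y_4$, $y_1y_4-y_2y_3$. These generate all cubic forms.

Let $G\in\mc{A}\cap\mc{C}$ be near $G(W_0)$, and let $W$ be the span of its $\varphi_\af^{(2)}$. At $G(W_0)$ this span is $W_0$. So $W$ also generates all cubic forms, and $\|\varphi[G](y)\|/\|y\|^2$ is bounded below on a fixed punctured complex neighborhood of $0$. By continuity of zeros, $0$ still has multiplicity $8$. By Nakayama's lemma, the local ideal there is generated by $W$ and the cubic forms. Hence $\dim W=7$, the space $W$ is near $W_0$, and $G=G(W)$. By \eqref{conv}, for small $h$ we need only minimize $\Theta_h(G(W))$ over $W$.

For $y_iy_j\notin Q$, let $w_{ij}$ be the element of $W$ in $y_iy_j+Q$. These seven forms vary independently in their cosets. For $k=8$, the polynomials $\varphi_\af[G(W)]$ that depend on $W$ are the seven $w_{ij}$, together with
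\[
y_1y_iy_j+w_{ij}\quad(ij=22,23,24,33,34),\qquad y_1^2y_4+2w_{14}.
\]
For $k=9$, they are the six $w_{ij}$ with $i,j\ge2$, together with
\begin{gather*}
y_1y_iy_j+w_{ij},\qquad y_1y_i(y_1+y_4)+w_{i4}\qquad(i,j\in\{2,3\}),\\
y_1^3-w_{11},\qquad y_1^2(y_1+y_4)-w_{11},\qquad y_1(y_1+y_4)^2-w_{11}+w_{44}.
\end{gather*}
Indeed, each listed polynomial lies in the ideal and is congruent modulo $V$ to some $x^\af$ with $\af\in\mathbb{B}_1$.

The normal equations for this least squares problem take the form $F_4(qw_{ij})+hF_5(qf_{ij})=0$ for $q\in Q$, with fixed cubic forms $f_{ij}$.
\begin{itemize}
\item For $k=8$, we have $f_{14}=\frac25y_1^2y_4$ and $f_{44}=0$, and $f_{ij}=\frac12y_1y_iy_j$ otherwise.
\item For $k=9$, we have $f_{ij}=\frac12y_1y_iy_j$ and $f_{i4}=\frac12y_1y_i(y_1+y_4)$ for $i,j\in\{2,3\}$. The forms $f_{11},f_{44}$ involve only $y_1,y_4$.
\end{itemize}
With $F'=hF_5$, the optimal $W$ is thus defined by the three equations
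\begin{equation}\label{three}
F_4(y_1y_aw)+\sum_{y_iy_j\notin Q}w[ij]\,F'(y_1y_af_{ij})=0\qquad(a\in\mc{I}).
\end{equation}

Consider the Zariski open set of pairs $(F_4,F')$ for which these equations are independent and define a nonsmoothable $B_W$. We show that it is nonempty. Take $F'=2[y_1^3y_2y_3]$ and $\dt\neq0$. For $k=8$, take $F_4=[y_1^3y_4]+[y_1y_2^2y_4]+\dt[y_1^2y_3^2]$. Then \eqref{three} reads
\[
w[14]+w[23]+\dt w[33]=w[24]=\dt w[13]=0.
\]
For $k=9$, take $F_4=[y_1^2y_2^2]-[y_1y_2y_3y_4]-[y_1^2y_4^2]+\dt[y_1y_3^2y_4]$. Then it reads
\[
w[12]=\dt w[34]=\dt w[33]-w[14]-w[23]=0.
\]
As $\dt\to0$, both solution spaces tend to $W_*$, after exchanging $y_2$ and $y_3$ in the second case. So the set is nonempty. Choose $\rho$ so that $(F_4,F_5)$ also lies in it. Then so does $(F_4,hF_5)$ for all but finitely many $h$. Any small such $h$ works.
\end{proof}

\section{Covering the feasible set by linear spaces}\label{sec:lin}

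From now on, $k=n+1$. We write $G=(a,c)$, where
\[
\varphi_{ij}[G]=x_ix_j-a_{ij}-\sum_lc_{ijl}x_l .
\]
Here $a$ is a symmetric matrix, and $c$ lies in the space $\mc{T}$ of tensors symmetric in their first two indices. Put $\|G\|^2=\|a\|^2+\|c\|^2$ and $D=\sum_ie_i^{\otimes3}$. The matrix $(0,\kappa D)$ describes the set $\{0,\kappa e_1,\ldots,\kappa e_n\}$.

By a \emph{$p$-parameter family} we mean a collection of subspaces $\Lambda_\theta=\pi(\ker R(\theta))$ of $\mc{T}$, with $\theta$ in a subset of $\re^p$. Here $\pi$ is a fixed linear map. The matrix $R(\theta)$ has at most $k^5$ rows and columns, and its entries are polynomials of degree at most three.

\begin{lem}\label{lem:net}
A $p$-parameter family has a subfamily of size at most $k^{Cp}$ whose projections approximate every $P_{\Lambda_\theta}$ within $k^{-2}$ in operator norm.
\end{lem}
\begin{proof}
If $Y\succeq0$ has nullity $j$, then $P_{\ker Y}=\lim_{z\to0}z(zI+Y)^{-1}$. This limit is the quotient of the coefficients of $z^j$ in $z\operatorname{adj}(zI+Y)$ and in $\det(zI+Y)$. Apply this to $R^TR$, and then to $\pi P_{\ker R}\pi^T$. On each set where $\operatorname{rank}R(\theta)$ and $\dim\Lambda_\theta$ are constant, the entries of $P_{\Lambda_\theta}$ are thus rational functions of degree at most $k^C$, with nonvanishing denominators. There are at most $k^C$ such sets.

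The positions of these entries relative to the grid $k^{-5}\mathbb{Z}\cap[-1,1]$ are determined by the signs of at most $k^C$ polynomials of degree at most $k^C$. Any $m$ polynomials of degree at most $d$ have at most $(Cmd)^p$ sign vectors on $\re^p$ \cite{PR}. Choose one parameter for each sign vector that occurs. Since $\dim\mc{T}\le k^3$, the entrywise error $k^{-5}$ gives an operator norm error of at most $k^{-2}$.
\end{proof}

\begin{lem}\label{lem:sm}
There is a $2nk$-parameter family of spaces of dimension at most two such that the closure of their union contains $c$ for every $(a,c)\in\Csm$.
\end{lem}
\begin{proof}
The parameter is a list $S$ of $k$ affinely independent points of $\cpx^n$. Consider the equations $\gamma u_iu_j=a_{ij}+\sum_lc_{ijl}u_l$ for $u\in S$, in complex unknowns $(\gamma,a,c)$. The solutions are the complex multiples of $(1,G)$, where $G$ is the matrix of $S$. Take $\pi(\gamma,a,c)=\operatorname{Re}c$.
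\end{proof}

For a subspace $\Lambda\subseteq\mc{T}$ with orthonormal basis $(c^{(j)})$, put
\[
\sigma(\Lambda)=6\sum_j\|\Sym c^{(j)}\|^2 .
\]
This is a trace, so it does not depend on the basis. It will measure how much noise $\Lambda$ can fit. For $c\in\mc{T}$ with slices $c_i=(c_{ijl})_{j,l}$, we have
\begin{equation}\label{sym}
\|\Sym c\|^2=\langle c,\Sym c\rangle=\tfrac13\|c\|^2+\tfrac23\sum_i\operatorname{tr}(c_i^2).
\end{equation}

The next proof uses the idea that a few elements control most of the multiplication. This idea is due to Sims \cite{Sims}, and it is applied to commutative rings in \cite{BM,Poonen}. We need a version that gives linear spaces, uses few parameters, and controls $\sigma$.

\begin{prop}\label{prop:cover}
For each integer $1\le t\le k$, there is a $(t+3)k^2$-parameter family with the following property. For every $G=(a,c)\in\mc{C}$, some member $\Lambda$ contains $c$ and $D$, and satisfies
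\[
\sigma(\Lambda)\le\sum_\zeta d_\zeta^2(k_\zeta-d_\zeta)+Ck^3/t .
\]
Here $\zeta$ runs over the distinct zeros of $\varphi[G]$. The integer $d_\zeta\in[0,k_\zeta)$ differs from the embedding dimension at $\zeta$ by at most $(k/t)^2$.
\end{prop}
\begin{proof}
The parameters are endomorphisms $Y_0,\ldots,Y_t,Y',Y''$ of $V$. Let $\mc{M}$ be the space of symmetric bilinear maps $\beta:V\times V\to V$ such that
\[
\beta(Y_jp,q)=Y_j\beta(p,q)\quad(0\le j\le t),\qquad Y''\beta(Y'p,Y'q)=0
\]
for all $p,q\in V$. Let $\pi(\beta)_{ijl}$ be the coefficient of $x_l$ in $\beta(x_i,x_j)$. Put $\Lambda=\pi(\mc{M})+\re D$. With one more scalar unknown for $D$, this is a family of the required kind.

Given $G$, identify $V$ with $A=A_G$, and let $\nil$ be the nilradical. Let $y_0$ be a real linear form that separates the complex zeros. Then $\cpx[y_0]$ contains the units of all $A_\zeta$, and $A=\re[y_0]+\nil$.

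Put $J_0=0$. For $j=1,\ldots,t$, choose $y_j\in\nil$ so that multiplication by $y_j$, as a map $\nil\to\nil/J_{j-1}$, has the largest possible rank. Put $J_j=J_{j-1}+y_j\nil$. These ranks equal $\dim J_j/J_{j-1}$ and do not increase. So the last one is at most $k/t$. Let $J=J_t$, which is an ideal. Let $K$ be the kernel of $y_t:\nil\to\nil/J_{t-1}$, and write $\nil=K\oplus F$. Then $\dim F\le k/t$.

We have $\nil K\subseteq J$, by an argument of Flanders \cite{Flanders}: if $yp\notin J$ for some $y\in\nil$ and $p\in K$, then $y_t+\dt y$ has larger rank than $y_t$ for small $\dt\ne0$. Consequently $J\subseteq\nil^2\subseteq J+F^2$. Let $J_\zeta$ be the component of $J\otimes\cpx$ in $A_\zeta$. The integers $d_\zeta=\dim\nil_\zeta/J_\zeta$ then have the stated relation to the embedding dimensions.

Let $Y_j$ be multiplication by $y_j$. Let $Y'$ have image $K$, and let $Y''$ have kernel $J$. The product of $A$ lies in $\mc{M}$, so $c\in\Lambda$. Put
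\[
\mc{M}_0=\{\beta\in\mc{M}:\ \beta(1,A)=\beta(F,A)=0\}.
\]
Its codimension in $\mc{M}$ is at most $k^2(1+k/t)$. Each $\beta\in\mc{M}_0$ is bilinear over the ring $\re[y_0,\ldots,y_t]$. So it vanishes when one argument lies in $\re[y_0]+F$. Hence $\beta(A,A)\subseteq J$.

Complexify such a $\beta$. Bilinearity over $\cpx[y_0]$ splits it into maps $\nil_\zeta\times\nil_\zeta\to J_\zeta$. Let $E_\zeta$ be a complement of $J_\zeta=\sum_{j\ge1}y_j\nil_\zeta$ in $\nil_\zeta$. Since $y_1,\ldots,y_t$ are nilpotent, $E_\zeta$ generates $\nil_\zeta$ as a module over $\cpx[y_1,\ldots,y_t]$. So $\beta$ is determined by its restrictions to the $E_\zeta\times E_\zeta$. This gives
\[
2\dim\mc{M}_0\le\sum_\zeta d_\zeta(d_\zeta+1)(k_\zeta-d_\zeta)\le\sum_\zeta d_\zeta^2(k_\zeta-d_\zeta)+k^2 .
\]

Next, the map $\beta(x_i,\cdot)$ commutes with the $y_j$ and has image in $\sum_{j\ge1}y_jA$. Its $m$th power has image in $\nil^m$, so it is nilpotent. It kills $1$, and the induced map on $A/\re1$ is given by the $i$th slice of $\pi(\beta)$. By \eqref{sym}, every unit tensor $c'\in\pi(\mc{M}_0)$ has $6\|\Sym c'\|^2=2$. Extend an orthonormal basis of $\pi(\mc{M}_0)$ to one of $\Lambda$. We get
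\[
\sigma(\Lambda)\le2\dim\mc{M}_0+6(k^2+k^3/t+1),
\]
which proves the claim.
\end{proof}

\section{Gaussian samples around a simplex}\label{sec:gauss}

Let $u_0=0$, and let $u_i=e_i$ for $1\le i\le n$. Around each $u_i$ we take $r$ samples
\[
v=u_i+\frac{\eps}{\sqrt k}\,\xi ,
\]
with independent standard Gaussian vectors $\xi\in\re^n$. Thus $N=kr$, and the noise has length about $\eps$. The numbers $\eps$ and $r$ depend on $n$, and we assume
\begin{equation}\label{regime}
n\to\infty,\qquad 1\ll\eps\ll n^{1/6},\qquad r\gg\log^2n .
\end{equation}
Random $o(\cdot)$ and $O(\cdot)$ terms are meant in probability, uniformly in $G$.

We say that $G$ \emph{recovers the simplex} if its zeros $\hat u_0,\ldots,\hat u_n\in\cpx^n$ can be numbered so that
\[
\frac1k\sum_{i=0}^n\|\eps^2\hat u_i-u_i\|^2=o(1).
\]
The factor $\eps^2$ undoes a uniform shrinkage of the fitted set. It can be estimated by the average of $\|v_j\|^2$.

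\subsection{Two estimates}
The first estimate combines the arguments of Kahan \cite{Kahan} and of Hoffman and Wielandt \cite{HW}.

\begin{lem}\label{lem:spec}
Let $G\in\mc{C}$ and $\kappa>0$. The zeros $\zeta_0,\ldots,\zeta_n$ of $\varphi[G]$, with multiplicities, can be numbered so that
\[
\sum_i\|\zeta_i-\kappa u_i\|^2\le2\big(n+\|G-(0,\kappa D)\|^2\big).
\]
\end{lem}
\begin{proof}
Let $Y_i$ be the diagonal matrix with entry $\kappa$ in position $x_i$ and zeros elsewhere. Then $\sum_i\|M_i(G)-Y_i\|^2=n+\|G-(0,\kappa D)\|^2$. Choose a unitary $U$ that makes all $U^*M_i(G)U$ upper triangular, and let $\Omega_i$ be their diagonal parts. The matrix $U^*Y_iU$ is Hermitian, so its strictly upper and strictly lower parts have equal norms. Hence
\[
\|U^*Y_iU-\Omega_i\|^2\le2\|Y_i-M_i(G)\|^2 .
\]
The sum of the left sides is $\sum_{p,q}|U_{pq}|^2\|\kappa u_p-\zeta_q\|^2$. The matrix $(|U_{pq}|^2)$ is doubly stochastic. By Birkhoff's theorem, some permutation gives a sum that is no larger.
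\end{proof}

For $0\le\lambda\le\sqrt k$, let $z_j=\lambda u_{i(j)}+\xi_j$, where $u_{i(j)}$ is the center of the $j$th sample. Put $H_3(z)=z^{\otimes3}-3\Sym(I\otimes z)$. Then
\begin{equation}\label{herm}
H_3(\xi+y)=H_3(\xi)+3\Sym\big((\xi\xi^T-I)\otimes y\big)+3\Sym(\xi\otimes y\otimes y)+y^{\otimes3}.
\end{equation}
Define
\[
X_\lambda=\frac1N\sum_jH_3(z_j)-\frac{\lambda^3}kD,\qquad
\ell_\lambda^2=\frac1{kr}+\frac{\log k}{r^2}+\frac{\lambda^4}{k^2r}.
\]
By \eqref{herm}, $X_\lambda$ has mean zero. The orthogonality relations for Hermite polynomials give $\E\langle c,H_3(\xi)\rangle^2=6\|\Sym c\|^2$. Therefore
\begin{equation}\label{mean}
\E\|P_\Lambda X_0\|^2=\sigma(\Lambda)/N .
\end{equation}

\begin{lem}\label{lem:conc}
For a fixed subspace $\Lambda\subseteq\mc{T}$,
\[
\E\|P_\Lambda X_\lambda\|^2\le C\ell_\lambda^2\dim\Lambda,\qquad\operatorname{Var}\|P_\Lambda X_\lambda\|\le C\ell_\lambda^2 .
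\]
For a $p$-parameter family,
\[
\E\sup_\theta\Big|\,\|P_{\Lambda_\theta}X_\lambda\|-\E\|P_{\Lambda_\theta}X_\lambda\|\,\Big|\le C\ell_\lambda\sqrt{p\log k}.
\]
\end{lem}
\begin{proof}
View $h_j=z_jz_j^T-I$ as a vector. The derivative of $X_\lambda$ with respect to $(\xi_j)$, in the direction $(g_j)$, is $\frac3N\Sym\sum_jh_j\otimes g_j$. Its operator norm is at most
\[
\mc{L}=\frac3N\Big\|\sum_jh_jh_j^T\Big\|_{op}^{1/2}.
\]
For a symmetric matrix $Y$ with $\|Y\|=1$,
\[
\sum_j\E\langle Y,h_j\rangle^2=2N+r\sum_{i=1}^n\big(4\lambda^2\|Ye_i\|^2+\lambda^4Y_{ii}^2\big)\le6N+\lambda^4r .
\]
Gaussian tail bounds give $\E\max_j\|h_j\|^2\le C(k+\log N)^2$. For independent random vectors in dimension $d\ge2$, Rudelson's inequality \cite[Section~5]{Tropp} states that
\[
\E\Big\|\sum_jh_jh_j^T\Big\|_{op}\le C\Big\|\sum_j\E h_jh_j^T\Big\|_{op}+C\log d\cdot\E\max_j\|h_j\|^2 .
\]
Since $\log k\log^2N\le CN$, we get $\E\mc{L}^2\le C\ell_\lambda^2$. The first two claims follow from the Gaussian Poincar\'e inequality, applied to the coordinates of $P_\Lambda X_\lambda$ and to its norm.

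For locally Lipschitz functions $f_1,\ldots,f_m$ of a standard Gaussian vector $\xi$, the Maurey--Pisier inequality \cite[Theorem~2.2]{Pisier} gives
\[
\E\max_i|f_i-\E f_i|\le\frac\pi2\,\E\max_i|\langle\nabla f_i(\xi),\xi'\rangle| ,
\]
where $\xi'$ is an independent copy of $\xi$. If all $\|\nabla f_i\|\le\mc{L}$, then conditioning on $\xi$ bounds the right side by $C\sqrt{\log 2m}\;\E\mc{L}$. Apply this to the functions $\|P_\Lambda X_\lambda\|$, with $\Lambda$ in the subfamily of Lemma~\ref{lem:net}. Passing to the whole family costs at most $2k^{-2}\E\|X_\lambda\|\le C\ell_\lambda$.
\end{proof}

\subsection{The phase transition}
Let $\vartheta_{\mathrm{free}}\le\vartheta_{\mathrm{com}}\le\vartheta_{\mathrm{sm}}$ be the minimum values of $\vartheta$ over all matrices, over $\mc{C}$, and over $\Csm$. Almost surely $\vartheta$ is strictly convex, so they are achieved.

\begin{theorem}\label{thm:main}
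Assume \eqref{regime}. With probability tending to one, the following hold.
\begin{enumerate}
\item[(i)] If $r\ge2\eps^6$, every optimizer of \eqref{opt} recovers the simplex.

\item[(ii)] If $r\le\eps^6/14$, every optimizer of \eqref{opt} is nonsmoothable. It has a zero of multiplicity at least
\[
\Big(1-\sqrt{\frac{27r}{2\eps^6}}-o(1)\Big)k .
\]

\item[(iii)] If $r\ll\eps^6$, every optimizer of \eqref{opt} has a real zero of multiplicity $(1-o(1))k$, and
\[
\frac{\vartheta_{\mathrm{sm}}-\vartheta_{\mathrm{com}}}{\vartheta_{\mathrm{sm}}-\vartheta_{\mathrm{free}}}=\frac4{27}+o(1).
\]
If also $r\gg\sqrt n\log^2n$, that zero has embedding dimension $(\frac23+o(1))n$.

\item[(iv)] If $r\gg\eps^3\log n$, every minimizer of $\vartheta$ on $\Csm$ recovers the simplex. So does every minimizer on the closure of the matrices of real $k$-point sets.
\end{enumerate}
\end{theorem}
\begin{proof}
Scaling the samples scales the zeros of the optimizers and multiplies the optimal values by a common factor. So we replace $v_j$ by $z_j=\lambda v_j$, with $\lambda=\sqrt k/\eps$. Put
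\[
\kappa=\frac{\lambda^3}k,\quad G_0=(0,\kappa D),\quad s=\kappa\sqrt k=\frac k{\eps^3},\quad\nu=\frac k{\sqrt r},\quad\tau=\frac{\nu^2}{s^2}=\frac{\eps^6}r .
\]
Here $s$ is the size of the signal and $\nu$ is the size of the noise. By \eqref{regime}, $k=o(s^2)$. Since $\lambda/\kappa=\eps^2$, Lemma~\ref{lem:spec} shows that a feasible $G$ recovers the simplex if $\|G-G_0\|=o(s)$.

\smallskip\noindent\emph{Expansion of the objective.}
The function $\vartheta$ sums over pairs $i\le j$. We therefore use the inner product
\[
\langle c,c'\rangle_w=\sum_{i,j,l}(1+\dt_{ij})c_{ijl}c'_{ijl},
\]
and likewise for $a$ and $G$. Note that $\|G\|\le\|G\|_w\le\sqrt2\|G\|$. Put $\Gamma(G)=2(\vartheta(0)-\vartheta(G))$. The matrix $0$ is a limit of shrinking simplices, so $\Gamma\ge0$ at all the minimizers considered.

The matrix with rows $(1,\xi_j^T)/\sqrt N$ has singular values $1+O(r^{-1/2})$, by the standard bounds for Gaussian matrices. Adding the centers changes it by $\lambda/\sqrt k=1/\eps$ in operator norm. So the empirical Gram matrix of $1,x_1,\ldots,x_n$ is $I+o(1)$ in operator norm. Let $m_1,m_2,m_3$ be the empirical moment tensors of the $z_j$. Then
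\[
\Gamma(G)=2\langle a,m_2\rangle_w+2\langle c,m_3\rangle_w-(1+o(1))\|G\|_w^2 .
\]
We have $m_3=\kappa D+X_\lambda+3\Sym(I\otimes m_1)$. Both $m_2$ and $I\otimes m_1$ have norm $O(\sqrt k)=o(s)$. Hence
\begin{equation}\label{exp1}
\Gamma(G)=\|G_0\|_w^2-\|G-G_0\|_w^2+2\langle c,X_\lambda\rangle_w+o(s^2+\|G\|^2).
\end{equation}

\smallskip\noindent\emph{Proof of (iv).}
The two inner products differ only in the $n^2$ entries with $i=j$. Apply Lemma~\ref{lem:conc} to this coordinate subspace and to the family of Lemma~\ref{lem:sm}. For all smoothable $G$, we get
\[
|\langle c,X_\lambda\rangle_w|\le O(k\ell_\lambda\sqrt{\log k})\,\|c\| .
\]
This is $o(s)\|c\|$, because
\[
\frac{k^2\ell_\lambda^2\log k}{s^2}=\frac{\eps^6\log k}{kr}+\frac{\eps^6\log^2k}{r^2}+\frac{\eps^2\log k}r\to0 .
\]
Both sets in (iv) contain $G_0$, so a minimizer has $\Gamma(G)\ge\Gamma(G_0)$. By \eqref{exp1}, $\|G-G_0\|^2=o(s^2+\|G\|^2)$. As $\|G_0\|\le s$, this gives $\|G-G_0\|=o(s)$.

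\smallskip\noindent\emph{The noise fitted by feasible matrices.}
Write $Z=X_0$. By \eqref{mean} and Lemma~\ref{lem:conc}, $\|Z\|=(1+o(1))\nu$, and the entries of $Z$ with $i=j$ have total norm $o(\nu)$. By \eqref{herm},
\[
\E\|X_\lambda-Z\|^2\le C(\lambda^2k^2+\lambda^4k)/N=o(\nu^2).
\]
So \eqref{exp1} shows that $\Gamma(G)\ge0$ forces $\|G\|=O(s+\nu)$. For all $G$ of this size,
\begin{equation}\label{exp2}
\Gamma(G)=\|G_0\|_w^2-\|G-G_0\|_w^2+2\langle c,Z\rangle+o(s^2+\nu^2).
\end{equation}

By \eqref{regime}, we can choose integers $t\to\infty$ such that
\begin{equation}\label{t}
\frac{tk^2\ell_0^2\log k}{\nu^2}=t\Big(\frac{\log k}k+\frac{\log^2k}r\Big)\to0 .
\end{equation}
For $G\in\mc{C}$, take $d_\zeta$ from Proposition~\ref{prop:cover}, and put
\[
\phi(G)=k^{-3}\sum_\zeta d_\zeta^2(k_\zeta-d_\zeta),\qquad\mu(G)=\sum_\zeta(k_\zeta/k)^3 .
\]
On $[0,1]$, the function $x^2(1-x)$ has maximum $4/27$, reached only at $2/3$. So
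\begin{equation}\label{phi}
\phi(G)\le\tfrac4{27}\mu(G)\le\tfrac4{27}\max_\zeta(k_\zeta/k)^2 .
\end{equation}
Combine Proposition~\ref{prop:cover} with \eqref{mean}, Lemma~\ref{lem:conc} and \eqref{t}, and note that $\nu^2=k^3/N$. For all $G\in\mc{C}$ and all $c'\in\mathrm{span}(c,D)$, we get
\begin{equation}\label{fit}
|\langle c',Z\rangle|\le\big(\sqrt{\phi(G)}+o(1)\big)\,\nu\,\|c'\| .
\end{equation}
By Lemmas~\ref{lem:sm} and~\ref{lem:conc} and by \eqref{t}, smoothable matrices satisfy
\begin{equation}\label{fitsm}
|\langle c,Z\rangle|\le o(\nu)\,\|c\| .
\end{equation}

\smallskip\noindent\emph{Proof of (i).}
Here $\tau\le1/2$. Let $G$ be an optimizer, and put $\eta=\|G-G_0\|/s=O(1)$. Compare $G$ with $G_0$ in \eqref{exp2}. Using \eqref{phi}, and \eqref{fit} with $c'=c-\kappa D$, we get
\[
\eta^2\le2\eta\sqrt{\tfrac4{27}\tau\mu(G)}+o(1),\qquad\text{so}\qquad\eta^2\le\tfrac8{27}\mu(G)+o(1).
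\]
In Lemma~\ref{lem:spec}, a zero $\zeta$ is matched with at least $k_\zeta-1$ of the points $\kappa e_i$. The squared distances from any point to $j$ of these points sum to at least $(j-1)\kappa^2$. Hence
\[
\mu(G)\le\frac1k\sum_\zeta\max(k_\zeta-2,0)+\frac2k\le2\eta^2+o(1).
\]
Together these give $\eta^2\le\frac{16}{27}\eta^2+o(1)$. So $\eta=o(1)$.

\smallskip\noindent\emph{Proof of (ii).}
Here $\tau\ge14$. Let $m=\lfloor2n/3\rfloor$. Let $\Lambda_*\subseteq\mc{T}$ consist of the tensors supported on the indices with $i\ne j$ and $i,j\le m<l$. For $c\in\Lambda_*$, the matrix $(0,c)$ is feasible, since all products of three variables vanish. Algebras of this kind give the lower bound in \cite{Poonen}. By \eqref{sym},
\[
\sigma(\Lambda_*)=2\dim\Lambda_*=\big(\tfrac4{27}+o(1)\big)k^3 .
\]
So $\|P_{\Lambda_*}Z\|^2=(\frac4{27}+o(1))\nu^2$, by \eqref{mean} and Lemma~\ref{lem:conc}. Evaluating \eqref{exp2} at $(0,P_{\Lambda_*}Z)$ gives
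\begin{equation}\label{low}
\max_{\mc{C}}\Gamma\ge\big(\tfrac4{27}-o(1)\big)\nu^2 .
\end{equation}

Put $b(G)=|\langle c,Z\rangle|/(\nu\|c\|)$, with $b(G)=0$ if $c=0$. We have $\|G_0\|_w\le\sqrt2s$. Maximizing over $\|G\|_w$ in \eqref{exp2}, we find that every $G$ with $\Gamma(G)\ge0$ satisfies
\begin{equation}\label{up}
\Gamma(G)\le\big(\sqrt{2/\tau}+b(G)\big)^2\nu^2+o(\nu^2).
\end{equation}
Thus every optimizer has
\begin{equation}\label{b}
b(G)\ge\sqrt{4/27}-\sqrt{2/\tau}-o(1).
\end{equation}
Since $2/14<4/27$, this is bounded away from zero. By \eqref{fitsm}, $G$ is nonsmoothable. The multiplicity bound follows from \eqref{b}, \eqref{fit} and \eqref{phi}.

\smallskip\noindent\emph{Proof of (iii).}
Now $\tau\to\infty$. By (ii), an optimizer has a zero $\zeta$ with $k_\zeta=(1-o(1))k$. Its conjugate has the same multiplicity, so $\zeta$ is real.

By \eqref{phi}, \eqref{fit}, \eqref{low} and \eqref{up}, the maximum of $\Gamma$ on $\mc{C}$ is $(\frac4{27}+o(1))\nu^2$. By \eqref{fitsm} and \eqref{up}, its maximum on $\Csm$ is $o(\nu^2)$. Its unconstrained maximum is $(1+o(1))\nu^2$, by \eqref{up} and by \eqref{exp2} at $(0,Z)$. This proves the formula for the ratio.

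Finally, let $r\gg\sqrt n\log^2n$. Then \eqref{t} allows $t\gg\sqrt k$, so $d_\zeta$ is within $o(k)$ of the embedding dimension. By \eqref{b} and \eqref{fit}, $\phi(G)\ge\frac4{27}-o(1)$. The zeros other than $\zeta$ contribute $o(1)$ to $\phi(G)$. Hence $d_\zeta/k=\frac23+o(1)$.
\end{proof}

\begin{example}
Take $\eps=n^{1/7}$ and $r=\lceil n^{2/3}\rceil$. Each noise coordinate has standard deviation about $n^{-5/14}$. With probability tending to one, rounding the coordinates to integers sends every sample exactly to its center. Minimizing $\vartheta$ over limits of $k$-point sets also recovers the simplex. Yet every optimizer of \eqref{opt} puts all but $o(k)$ of its zeros at a single point, of embedding dimension about $2n/3$.
\end{example}

\section{Conclusions}

We have determined when the commuting constraints in \eqref{opt} can lead to optimizers that are not limits of distinct points. For $n\ne3$, this happens exactly when $n\ge4$ and $k\ge8$. For Gaussian samples around a large simplex, it happens with high probability until there are on the order of $\eps^6$ samples per point. The cause is overfitting: the nonsmoothable algebras have on the order of $k^3$ parameters, while sets of points have on the order of $k^2$.

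The case $n=3$ is not decided here. Neither is the behavior for $\eps^6/14<r<2\eps^6$. Our results concern global optimizers, and they do not describe a local solver started at a set of distinct points.

\end{document}
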